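# Reordering Toggling Plans: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bäckström (1998) proved that reordering a plan to minimise its parallel execution time is NP-hard even for total-order plans of toggling unary actions, none of them redundant, under unit time and simple concurrency. This article gives a much shorter proof under the same restrictions. A graph with chromatic number χ is turned into a plan with three actions per vertex, and the best reordering of this plan has length exactly 2χ + 1. It follows that the restricted problem is NP-hard already for the length bound 7, even with at most four preconditions per action. If the number of preconditions is unbounded, it also cannot be approximated within $|A|^{1-\varepsilon}$ for any $\varepsilon>0$ unless P = NP, where $A$ is the set of actions. Short proofs are also given that optimal definite deorderings of definite plans can be computed in polynomial time under simple concurrency, and that the best deordering can be longer than the best reordering by a factor linear in $|A|$.

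## 1. Introduction

A plan can often be executed faster if some of its actions run in parallel. How much is gained depends on the order of the actions, and a planner usually fixes much of this order arbitrarily. It is therefore natural to revise the order afterwards. One may either only remove ordering constraints, which is called *deordering*, or replace the order by any other valid one, which is called *reordering*.

Bäckström (1998) showed that the two operations differ sharply. Assume simple concurrency, which forbids interacting actions to overlap in time, and consider definite plans, where such actions are always ordered. Optimal deordering is then polynomial for the common planning languages (his Theorem 7.7). Optimal reordering is NP-hard even if the input is totally ordered and every action is indispensable, takes one time unit and merely flips one atom (his Theorem 7.10).

This hardness theorem is the subject of the present article. The original proof reduces from 3SAT, using four actions per variable and nine per clause. It classifies the possible schedules of both gadgets, normalises an optimal schedule, and then matches the timing of the variable gadgets against that of the clause gadgets. The proof given here uses a single gadget of three actions, which is a stripped-down piece of the original clause gadget. One formula turns a colouring into a schedule and another turns a schedule into a colouring. The only external fact needed is that graph 3-colourability is NP-complete.

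Section 2 shows the idea on a small example and Section 3 fixes the definitions. The whole proof is in Section 4. The next two sections contain additions on which that proof does not depend: Section 5 draws two stronger conclusions from the reduction and Section 6 treats deordering. Section 7 describes earlier work, and Sections 8 and 9 close with a discussion and a summary.

## 2. Example

Three objects $u$, $v$ and $w$ are to be photographed. Each has its own lamp, which is switched on for the picture and off afterwards. The lamp of $u$ would spoil the picture of $v$, and the lamp of $v$ would spoil the picture of $w$. Handling one object at a time takes nine steps. After reordering, five steps suffice, as shown in Table 1.

| Time | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $u$ | on | snap | off | | |
| $v$ | | | on | snap | off |
| $w$ | on | snap | off | | |

Table 1: A schedule obtained from a 2-colouring of the path $u,v,w$.

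Two conflicting pictures must be taken at least two steps apart, since a lamp has to be switched between them. Two steps also suffice, since any number of lamps can be switched at once. Scheduling the pictures thus amounts to colouring the conflict graph, at two steps per colour plus one final step.

## 3. Planning Formalism

The definitions follow Bäckström (1998) and use the Ground TWEAK (GT) language.

**Definition 3.1** A *state* is a consistent set of literals. An *action* $a$ has two consistent sets of literals, $pre(a)$ and $post(a)$. It is applicable in a state containing $pre(a)$, and applying it adds the literals in $post(a)$ and removes their negations. Given a *planning problem instance* $\Pi=\langle I,G\rangle$, an action sequence is *valid* iff its actions are applicable in turn from $I$ and the final state contains $G$.

**Definition 3.2** A *parallel plan* $\langle A,\prec,\#\rangle$ consists of a set $A$ of actions, a strict partial order $\prec$ on $A$ and an irreflexive, symmetric *non-concurrency* relation $\#$ on $A$. It is *valid* iff every topological sorting of $\prec$ is valid, and *definite* iff $\prec$ orders every pair in $\#$. A *reordering* of a valid plan is a valid plan with the same $A$ and $\#$. A *deordering* is a reordering whose order is a subset of the original one.

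**Definition 3.3** Given durations $d:A\to\mathbb N$, an *execution* is an assignment $r:A\to\mathbb N$ of release times such that

1. if $a\prec b$, then $r(a)+d(a)\le r(b)$, and
2. if $a\mathbin{\#}b$, then $r(a)+d(a)\le r(b)$ or $r(b)+d(b)\le r(a)$.

Its *length* is $\max_a\,(r(a)+d(a))$, and the length of a plan is that of its shortest execution. *Unit time* means that all durations are 1, so the two requirements become $r(a)<r(b)$ and $r(a)\ne r(b)$ respectively.

**Definition 3.4** The problem MINIMUM PARALLEL REORDERING is as follows.
*Given:* An instance $\Pi$, a valid parallel plan $P$, durations and an integer $k$.
*Question:* Has $P$ a reordering of length at most $k$?

The restrictions to be imposed are the following.

**Definition 3.5** An action $a$ is *unary* iff $|post(a)|=1$, and *toggling* iff the negation of each literal in $post(a)$ belongs to $pre(a)$. A plan has *no redundant actions* iff no proper subset of its actions can be arranged into a valid sequence.

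The original theorem leaves redundancy undefined. The version above excludes the removal of any set of actions, even if the remaining ones may be rearranged.

**Definition 3.6** An action *produces* the literals in its postcondition, *threatens* their negations and *consumes* the literals in its precondition. *Simple concurrency* holds iff $a\mathbin{\#}b$ whenever two distinct actions $a$ and $b$ play two different ones of these three roles for the same literal.

Every atom that a toggling action changes also occurs in its precondition. For toggling actions, the least relation satisfying simple concurrency therefore relates two distinct actions exactly when an atom changed by one occurs in the precondition of the other.

## 4. Reordering Parallel Plans

**Theorem 4.1** MINIMUM PARALLEL REORDERING *is NP-hard for total-order GT plans with only toggling unary actions and no redundant actions, under unit time and simple concurrency. This holds with $k=7$, with $\#$ the least relation satisfying simple concurrency, and whether or not the reordering is required to be definite.*

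Let $H=(V,E)$ be a non-empty simple graph with chromatic number $\chi$. Give each edge an arbitrary direction, written $u\to v$. For each vertex $v$, introduce two atoms, $x_v$ (the lamp is lit) and $g_v$ (the picture is taken), and the three actions in Table 2. Let $A$ be the set of all these actions.

| Action | Precondition | Postcondition |
|---|---|---|
| $on_v$ | $\neg x_v$ | $x_v$ |
| $snap_v$ | $x_v,\ \neg g_v$, and $\neg x_u$ for each edge $u\to v$ | $g_v$ |
| $off_v$ | $x_v$ | $\neg x_v$ |

Table 2: The actions for a vertex $v$.

Initially all atoms are false, and the goal is $\{g_v,\neg x_v\mid v\in V\}$. The total-order plan $P_H$ is the concatenation of the sequences $\langle on_v,snap_v,off_v\rangle$ for $v\in V$. All durations are 1 and $\#$ is the least relation satisfying simple concurrency.

**Lemma 4.2** *A sequence of distinct actions from $A$ is valid iff*

*(a) for each vertex $v$, it contains $on_v$, $snap_v$ and $off_v$, in this order, and*

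*(b) for no edge $u\to v$ does $snap_v$ lie between $on_u$ and $off_u$.*

**Proof:** The goal $g_v$ requires $snap_v$. Since $x_v$ is false initially, true at $snap_v$ and false in the goal, $on_v$ must come earlier and $off_v$ later. Thus (a) is necessary. Given (a), the atom $x_v$ is true exactly between $on_v$ and $off_v$, and $g_v$ is true exactly after $snap_v$. The goal and all preconditions then hold, except possibly the preconditions $\neg x_u$ of the actions $snap_v$. These hold iff (b) does. □

**Lemma 4.3** *The minimum length of a reordering of $P_H$ is $2\chi+1$, and it is attained by a definite plan.*

**Proof:** *From colourings to executions.* Given a proper colouring $c:V\to\{1,\dots,\chi\}$, let

$$r(on_v)=2c(v)-2,\qquad r(snap_v)=2c(v)-1,\qquad r(off_v)=2c(v),$$

and define $a\prec b$ iff $r(a)<r(b)$. Every topological sorting satisfies (a). It also satisfies (b), since $2c(u)-2\le 2c(v)-1\le 2c(u)$ would force $c(u)=c(v)$. The plan is thus valid.

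A pair in $\#$ is either of the form $\{on_v,off_v\}$ or consists of one $snap$ action and one $on$ or $off$ action. The release times differ by 2 in the first case and differ in parity in the second. Hence the plan is definite, and $r$ is an execution of length $2\chi+1$.

*From executions to colourings.* Let $r$ be an execution of length $L$ of any reordering. Listing the actions by release time gives a topological sorting, and hence a valid sequence, *however ties are broken*. By (a), therefore,

$$r(on_v)<r(snap_v)<r(off_v),\qquad\text{so}\qquad 1\le r(snap_v)\le L-2. \tag{1}$$

Furthermore, every edge $u\to v$ satisfies

$$|r(snap_u)-r(snap_v)|\ge 2. \tag{2}$$

Otherwise (1) gives $r(on_u)\le r(snap_v)\le r(off_u)$, and breaking ties so that $on_u$ comes first in its time step and $off_u$ last in its time step violates (b).

Now let $c(v)=\lceil r(snap_v)/2\rceil$. This is a proper colouring by (2), and $1\le c(v)\le (L-1)/2$ by (1). Hence $L\ge 2\chi+1$. □

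**Proof of Theorem 4.1:** The plan $P_H$ is constructed in polynomial time and its actions are toggling and unary. By Lemma 4.2 it is valid and has no redundant actions. By Lemma 4.3 it has a reordering of length at most 7, which can be taken definite, iff $H$ is 3-colourable. Deciding 3-colourability is NP-complete (Garey, Johnson, & Stockmeyer, 1976). □

## 5. Bounded Preconditions and Approximation

The original reduction uses the bound $k=8$ and up to five preconditions per action. The shorter proof gives up nothing in either respect.

**Corollary 5.1** *Theorem 4.1 holds also when every action has at most four precondition literals.*

**Proof:** 3-colourability is NP-complete for graphs of maximum degree 4 (Garey et al., 1976). Given such a graph, join all vertices of odd degree to one new vertex, direct the edges along an Euler tour of each component, and delete the new vertex. At most two edges now enter each vertex, so $|pre(snap_v)|\le 4$. □

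Since Lemma 4.3 determines the optimum exactly, hardness of approximation carries over as well.

**Corollary 5.2** *Let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always finds a reordering whose length is within a factor $|A|^{1-\varepsilon}$ of the minimum. This holds for the class of plans in Theorem 4.1, with no bound on the length or on the number of preconditions.*

**Proof:** Assume $\varepsilon<1$, and suppose such an algorithm returns $Q$ on input $P_H$, where $H$ has $n$ vertices. Compute, for each action $a$, the maximum number $r(a)$ of actions in a chain of $Q$ preceding $a$. Then $r$ respects the order of $Q$, and its length $L$ is at most the length of $Q$. The second half of the proof of Lemma 4.3 never uses $\#$, so it turns $r$ into a proper colouring. For large $n$, the number of colours is at most

$$L/2\ \le\ (3n)^{1-\varepsilon}(2\chi+1)/2\ \le\ 5n^{1-\varepsilon}\chi\ \le\ n^{1-\varepsilon/2}\chi .$$

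However, for every $\delta>0$ it is NP-hard to approximate the chromatic number within $n^{1-\delta}$ (Zuckerman, 2007). □

## 6. Deordering Parallel Plans

The tractability result that accompanies Theorem 4.1 also has a direct proof. It is stated for the *producer-consumer-threat* (PCT) formalism, where producing, consuming and threatening are arbitrary relations between actions and conditions, and where the initial state and the goal are represented by actions. A sequence is valid iff each consumer of a condition is preceded by a producer of it with no threat to it in between. Simple concurrency is defined as before.

**Theorem 6.1** (Bäckström, 1998, Theorem 7.7) *Let $P=\langle A,\prec,\#\rangle$ be a valid, definite PCT plan satisfying simple concurrency, and let $\prec^*$ be the transitive closure of $\prec\cap\,\#$. Then $\langle A,\prec^*,\#\rangle$ is a definite deordering of $P$, computable in polynomial time. Among the definite deorderings of $P$, it has both the fewest ordered pairs and the least length.*

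**Proof:** Clearly $\prec^*$ is a subset of $\prec$, orders every pair in $\#$ and is computable in polynomial time. Every definite deordering must order the pairs in $\#$ as $P$ does, so its order contains $\prec^*$. This gives both minimality claims.

For validity, let $\sigma$ and $\tau$ be topological sortings of $\prec$ and $\prec^*$ respectively. They agree on every pair in $\#$. Let $b$ consume a condition, and let $a$ be a producer that supplies it to $b$ in the valid sequence $\sigma$. Since $a\mathbin{\#}b$, the action $a$ precedes $b$ also in $\tau$. Any third action threatening the condition is $\#$-related to both $a$ and $b$. It does not lie between them in $\sigma$, so it does not in $\tau$ either. Hence $\tau$ is valid. □

The plans of Section 4 also show how much can be lost by using deordering only.

**Theorem 6.2** *For each $n\ge2$ there is a plan with $3n$ actions, in the class of Theorem 4.1, that has a reordering of length 5 but no deordering of length less than $2n+1$.*

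**Proof:** Let $H$ be the path $1\to2\to\dots\to n$ and let $P_H$ list the vertices in this order. Lemma 4.3 gives a reordering of length 5.

Consider any deordering. If $snap_i$ and $snap_{i+1}$ were unordered, they would be consecutive in some topological sorting. By (a), $snap_{i+1}$ would then lie between $on_i$ and $off_i$, contrary to (b). So they are ordered, necessarily as in $P_H$. By (1) and (2), every execution has $r(snap_n)\ge 2n-1$, and thus length at least $2n+1$. □

The ratio between the two optima is here linear in $|A|$. It can never exceed $|A|$, since a sequential execution takes at most $|A|$ times the longest duration. Theorem 7.11 of Bäckström (1998) states a gap of $|A|^k$ for every constant $k$. As a statement about this ratio it can hold only for $k<1$, and for that range it follows from Theorem 6.2.

## 7. Related Work

The closest work is that of Bäckström (1998), and both ingredients of Section 4 have their origin there.

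The first is the use of time steps as colours. His Theorems 5.8 and 6.4 reduce from graph colouring with one action per vertex, and his Theorem 6.10 derives inapproximability from this. The edges are encoded by conflicting postconditions, however, so the actions are neither unary nor toggling.

The second is the gadget. In the 3SAT reduction for his Theorem 7.10, each of the three literals of a clause has an atom that is raised, tested and lowered, and the test requires the other two atoms to be false. Apart from a further precondition linking each test to a variable gadget, this is essentially Table 2 for a triangle. Defining the order from the release times is also taken from that proof. The observation made here is that the triangle can be replaced by an arbitrary graph. The variable gadgets, the links to them and the timing argument between the two layers then become unnecessary.

Aghighi and Bäckström (2017) revisit plan reordering and parallel execution using parameterized complexity. Bercher and Olz (2020) prove that deordering a partial-order or causal-link plan to minimum makespan is NP-complete, and draw consequences for reordering. Oates and Bercher (2026) compare makespans across plan representations and prove that finding an optimal parallel representation of a causal-link plan is NP-complete. To the author's knowledge, none of these gives another proof under the restrictions of Theorem 4.1.

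The algorithm in Theorem 6.1 is due to Pednault (1986) and to Regnier and Fade (1991). Bäckström proved it correct by way of the modal truth criterion. The proof above instead uses an argument familiar from database serializability (see Papadimitriou, 1979): two sequences that agree on all conflicting pairs behave alike.

## 8. Discussion

Simple concurrency only gives a lower bound on $\#$. One could therefore satisfy the letter of the hardness theorem by taking unrelated actions and inserting the edges of a graph into $\#$. This would say nothing about toggling unary actions. The original proof does not use that freedom, and Theorem 4.1 excludes it explicitly.

In fact, the lower bound in Lemma 4.3 follows from validity alone. The lemma therefore remains true if $\#$ is replaced by the empty relation, so that the length of a plan is simply the number of actions in its longest chain. The difficulty lies entirely in choosing the order.

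No claim is made that the constants 7 and 4 in Theorem 4.1 and Corollary 5.1 are the smallest possible.

## 9. Conclusions

Three toggling unary actions per vertex turn a graph into a total-order plan without redundant actions whose best reordering, under unit time and simple concurrency, has length $2\chi+1$. This identity proves Bäckström's hardness theorem with all its restrictions. It also gives hardness for length 7 with four preconditions per action and, when preconditions are unbounded, inapproximability within $|A|^{1-\varepsilon}$ unless P = NP.
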